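\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{When One Gain Serves All State-Dependent Switchings:\\
Consensus in Cut-Balanced Networks with\\ Multiplicative Measurement Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies continuous-time integrators whose measurement noises are proportional to their relative states. The topology switches within a finite family of weighted digraphs, and the switching may depend on the states. The digraphs are assumed to be cut-balanced, apart from edges leaving a possible leader, and the links carry independent noises of positive intensity. We prove that one constant gain yields mean square consensus under all uniformly jointly connected switchings, whatever their dwell time and connectivity period, if and only if the family is \emph{locally balanced}: in every subfamily with a disconnected union, each component conserves a weighted average. For such a family, every small gain gives mean square and strong consensus under persistent connectivity alone. For any other family in the class, and any gain, some state feedback switching makes the mean disagreement grow exponentially. For small gains, exponential growth can also be produced with probability one. Under a nondegeneracy condition on the imbalance, and for short dwell times, the critical gain has the exact order of the ratio of dwell time to connectivity period when this ratio is small.
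\end{abstract}

\section{Introduction}

In many multi-agent systems, the agents' own states decide who can communicate with whom. This is so in the Vicsek model \cite{Vicsek}, in the Cucker--Smale model \cite{Smale}, and in networks of mobile vehicles. Without noise, such dependence can be handled by proving consensus for all switching signals in a large class, and then applying the result to the signal that occurs. This approach was used in \cite{Jadbabaie} and developed in \cite{Moreau,Ren}. Hendrickx and Tsitsiklis \cite{HT} carried it out for \emph{cut-balanced} networks, in which a group that influences the other agents is influenced by them in return. They showed that persistent connectivity then gives consensus, however the switching is generated.

For noisy measurements, Ni and Li \cite{NiLi} proposed noise intensities proportional to the distance between agents. They found that a constant gain suffices for mean square and strong consensus. For switching topologies, their bound on the gain involves neither the dwell time nor the connectivity period, but all digraphs must be balanced. They remark that the noise-free theory needs no balancedness, and describe this hypothesis as the cost of their Lyapunov method.

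Later work obtained necessary and sufficient gain conditions for fixed undirected graphs with homogeneous channels \cite{LWZ}. It also treated random graphs with a fixed connected mean \cite{Long}, and additive and multiplicative noises together \cite{ZLZ}. Li and Wang \cite{LiWang} weakened balancedness to conditional balancedness, using decreasing gains and a graph process independent of the noises. For additive noises and decreasing gains, Huang \cite{Huang} avoided double stochasticity by means of ergodic backward products. These results do not say how much balancedness a constant gain needs when the topology responds to the states, and hence to past noises.

In this paper, we settle this question for finite families of cut-balanced digraphs, with or without a leader. As in \cite{NiLi}, the gain is required to work for every dwell time and connectivity period. Such a gain exists if and only if the family is \emph{locally balanced} (Theorem \ref{thm-main}). The whole network need not conserve any average. However, whenever some of the digraphs leave a group of agents as a separate component, these digraphs must conserve a common weighted average of that group.

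The necessity comes from the following mechanism. Suppose that an isolated group has two ways of reaching agreement, which weigh its members differently. A contact of duration $h$ with an outside agent pulls the group by an amount of order $h$, and perturbs one member by noise of order $\sqrt h$. The switching can then favor this member or not, according to the sign of the perturbation. A fixed fraction of the noise is thereby turned into motion away from the outside agent. A smaller gain does not help, since it scales the pull and the perturbation alike. For every small gain, we construct in this way a switching under which the disagreement diverges almost surely, although the noise-free system reaches consensus along each of its realizations. The continuous-time analogue of the nearest neighbor weights of \cite{Jadbabaie} admits such a switching as soon as there are four agents.

Several ingredients have earlier sources. The basic noise-free estimate is a uniform version of one in \cite{HT}. Norms defined by the length of trajectories occur in \cite{VEB}, and time is divided according to the flow across cuts in \cite{Martin}. Rectification of noise by feedback is known in physics as a feedback ratchet \cite{Cao}. Our proof of almost sure divergence adapts the invariant subspace argument used for extremal norms \cite{Barabanov}, and Moreau envelopes serve as Lyapunov functions in \cite{Chen}.

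Section \ref{sec-form} sets up the model. Sufficiency of local balance is proved in Section \ref{sec-suff}, and necessity in Section \ref{sec-nec}. Section \ref{sec-gain} estimates the critical gain when the dwell time and connectivity period are prescribed. Examples and conclusions follow in Sections \ref{sec-ex} and \ref{sec-con}.

\section{Problem formulation}\label{sec-form}

The agents $i\in\cN=\{1,\dots,N\}$, $N\ge2$, obey $\dot x_i=u_i$, with deterministic initial states. The possible topologies are the digraphs $G^{(k)}=(\cN,\cE^{(k)})$, $k\in\cK=\{1,\dots,m\}$. An edge $(j,i)\in\cE^{(k)}$, $j\neq i$, means that $j$ is a neighbor of $i$. It has a weight $a^{(k)}_{ji}>0$, and $a^{(k)}_{ji}=0$ for other pairs. The Laplacian is given by $(L_kx)_i=\sum_ja^{(k)}_{ji}(x_i-x_j)$. Let $s(t)\in\cK$ be the switching signal. We use the measurement model of \cite{NiLi} and the weighted form of its protocol:
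\begin{equation}\label{protocol}
y_{ji}=x_j+\sigma_{ji}|x_j-x_i|\xi_{ji},\qquad
u_i=a\sum_j a^{(s(t))}_{ji}(y_{ji}-x_i).
\end{equation}
Here $a>0$ is the gain, $\sigma_{ji}>0$, and the $\xi_{ji}$ are independent standard white noises. In It\^o form,
\begin{equation}\label{closed}
dx_i=a\sum_ja^{(s(t))}_{ji}\big[(x_j-x_i)dt+\sigma_{ji}|x_j-x_i|dW_{ji}\big].
\end{equation}
Mean square (strong) consensus means that, for every initial state, all $x_i(t)$ converge in mean square (almost surely) to one random variable.

A signal is \emph{causal} if it is progressively measurable for a filtration in which $(W_{ji})$ is a standard Brownian motion. It may thus depend on the states and on past noises. A special case is a \emph{sampled state feedback} with dwell time $\bar\tau$. This means that there are deterministic sampling instants, at least $\bar\tau$ apart, and that at each of them the next digraph is chosen as a Borel function of the states sampled so far.

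For $S\subseteq\cK$, let $G_S$ be the union of the $G^{(k)}$, $k\in S$, on the node set $\cN$. The words \emph{connected} and \emph{component} ignore the directions of edges. A \emph{root} of a component is a node from which the whole component can be reached along directed paths. A \emph{leader} is an agent without neighbors in $G_\cK$. Our assumptions on the family and on the signal are as follows.

\medskip
(\textbf{A1}). $G_\cK$ contains a spanning tree. Every edge of every $G^{(k)}$ lies on a directed cycle of $G^{(k)}$ or starts at a leader.

(\textbf{A2}). There are constants $T\ge\bar\tau>0$ such that, almost surely, in every time interval of length $T$, the digraphs used for a total time of at least $\bar\tau$ have a union containing a spanning tree.
\medskip

Without a leader, the second part of (A1) is cut-balance for a finite family; see \cite[Section III]{HT}. It holds for balanced digraphs, strongly connected digraphs, and bidirectional graphs with arbitrary weights. Under (A1) there is at most one leader. Each component of each $G_S$ is then strongly connected or has the leader as its root.

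\begin{definition}
A \emph{conserved average} of a component $\cC$ of $G_S$ is a probability row vector $\pi$, supported on $\cC$, such that $\pi L_k=0$ for all $k\in S$. The family is \emph{locally balanced} if, whenever $G_S$ is disconnected, each of its components has a conserved average.
\end{definition}

This is a finite set of linear feasibility conditions, and $\pi$ may vary with $S$. Families of balanced digraphs satisfy it with uniform weights.

Let $e_i$ be the unit vectors, $1_\cC$ the indicator vector of $\cC$, and $1_N=1_\cN$. Put
\[
U(x)=\frac12\sum_{i,j}(x_j-x_i)^2,\qquad D_k(x)=\sum_{(j,i)\in\cE^{(k)}}|x_j-x_i|.
\]
Let $H_S$ be the space of vectors that are constant on each component of $G_S$. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(E|X|^2)^{1/2}$. The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{sec-suff} and \ref{sec-gain}, they depend only on the family and the $\sigma_{ji}$.

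All proofs use the time variable $at$. In this variable, (\ref{closed}) becomes
\begin{equation}\label{scaled}
dx=-L_{s(t)}x\,dt+\sqrt a\sum_{i,j}a^{(s(t))}_{ji}\sigma_{ji}|x_j-x_i|\,e_i\,dW_{ji},
\end{equation}
and the constants in (A2) become $aT$ and $a\bar\tau$.

\section{Networks with Locally Balanced Topologies}\label{sec-suff}

Assumption (A1) is in force in this section. We add an idle mode $0$, with $L_0=0$ and $D_0=0$. A measurable signal with values in $S\cup\{0\}$ is called an $S$-signal. We begin with the noise-free system $\dot x=-L_{s(t)}x$. The first lemma uses the ranked sums of \cite{HT}.

\begin{lemma}\label{lem-length}
For every $\cK$-signal, the noise-free solution satisfies $\int_0^\infty D_{s(t)}(x(t))dt\le C|x(0)|$.
\end{lemma}

\begin{proof}
The $D_k$ are seminorms vanishing on the stationary vector $1_N$. By linearity, it suffices to treat $x(0)=e_i$, where $i$ is not the leader. Then $x(t)\in[0,1]^N$, and the leader, if any, stays at $0$.

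Let $\alpha$ be the least edge weight, $\beta$ the greatest total weight of a digraph, and $q=\alpha/(2\beta)$. Let $f(x)=\max_r\sum_iq^{r(i)}x_i$, where $r$ runs over the permutations of $\cN$. The maximum is attained by ranking the states in decreasing order $x_{(1)}\ge\dots\ge x_{(N)}$, and we rank the leader last. For almost every $t$, the derivative of the Lipschitz function $f(x(t))$ equals that of this maximizing linear form. If $I_l$ is the set of the first $l$ agents, we obtain
\[
\frac{df}{dt}=\sum_{l=1}^{N-1}(x_{(l)}-x_{(l+1)})
\Big[\sum_{j\in I_l,\,i\notin I_l}a^{(s)}_{ji}q^{r(i)}-\sum_{j\notin I_l,\,i\in I_l}a^{(s)}_{ji}q^{r(i)}\Big].
\]
An edge leaving $I_l$ lies on a cycle, so it is accompanied by an edge entering $I_l$. Hence, if any edge joins $I_l$ to its complement, the bracket is at most $q^l(q\beta-\alpha)\le-q^N\alpha/2$. Otherwise the bracket is zero. Thus $df/dt\le-cD_s(x)$, and $0\le f\le N$ gives the result.
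\end{proof}

Define $\nu_S(x)$ as the supremum of $\int_0^\infty D_{s(t)}(x(t))dt$ over all noise-free solutions from $x$ driven by $S$-signals. This is a seminorm with kernel $H_S$, so it is equivalent to $\dist(\cdot,H_S)$. Concatenating signals shows that, along these solutions,
\begin{equation}\label{dissip}
\nu_S(x(t))+\int_0^tD_{s(t')}(x(t'))dt'\le\nu_S(x(0)).
\end{equation}
A subset $F\subset S$ is called \emph{deficient} if $H_F\ne H_S$. In that case $G_F$ is disconnected.

\begin{lemma}\label{lem-contr}
Let $H_S\ne\R^N$ and $\eta>0$. There is $\rho<1$ with the following property. If an $S$-signal on $[0,t_1]$ spends time at least $\eta$ in $S\setminus F$ for every deficient $F$, then its noise-free solutions satisfy $\nu_S(x(t_1))\le\rho\,\nu_S(x(0))$.
\end{lemma}

\begin{proof}
Normalize $\nu_S(x(0))=1$, and let $J=\int_0^{t_1}D_s(x)dt$. Then $|x(t)-x(0)|\le CJ$ on $[0,t_1]$. Choose $c$ such that $\max_{k\in F}D_k\ge c\,\nu_S$ for all nondeficient $F\subseteq S$. The set $F=\{k\in S:D_k(x(0))<c\}$ must be deficient. Therefore $J\ge\eta(c-CJ)$. This bounds $J$ from below, and (\ref{dissip}) applies.
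\end{proof}

Under causal switching, the transition matrix from $t'$ to $t$ depends on the noise at time $t'$. So the It\^o isometry cannot be applied to the variation of constants formula. We shall instead estimate, by induction on $S$, the solutions of
\begin{equation}\label{forced}
dz=-L_{s(t)}z\,dt+dM+dA.
\end{equation}
Here $s$ is a causal $S$-signal and $\|z(0)\|<\infty$. The process $M$ is a continuous square integrable martingale, and $\langle M\rangle$ is the sum of the quadratic variations of its coordinates. The process $A$ is continuous and adapted, with square integrable total variation $|A|$. Both start at zero. We require that, after some deterministic time, $s$ is idle and $M,A$ are constant. All norms below are then finite.

Call $S$ \emph{tame} if there is a constant $C_S$ such that, for all such data,
\begin{equation}\label{tame}
\Big\|\sup_t|z(t)|+\Big(\int_0^\infty D_s(z)^2dt\Big)^{1/2}\Big\|
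\le C_S\Big(\|z(0)\|+\big\|\langle M\rangle(\infty)^{1/2}+|A|(\infty)\big\|\Big).
\end{equation}
For $H_S\ne\R^N$ and $\eta>0$, define stopping times by $t_0=0$ and
\[
t_n^F=\inf\Big\{t\ge t_n:\int_{t_n}^t1_{\{s(t')\in S\setminus F\}}dt'\ge\eta\Big\},\qquad
t_{n+1}=\max_{F\text{ deficient}}t_n^F.
\]
They may be infinite, and $t_n\ge n\eta$. On $\{t_n<\infty\}$, put
\begin{align*}
X_n&=\sup_{t_n\le t<t_{n+1}}|z(t)-z(t_n)|+\Big(\int_{t_n}^{t_{n+1}}D_s(z)^2dt\Big)^{1/2},\qquad Y_n=\nu_S(z(t_n)),\\
Z_n&=\big(\langle M\rangle(t_{n+1})-\langle M\rangle(t_n)\big)^{1/2}+|A|(t_{n+1})-|A|(t_n).
\end{align*}
On $\{t_n=\infty\}$, set all three to zero.

\begin{lemma}\label{lem-epoch}
Suppose that $H_S\ne\R^N$ and that all deficient subsets of $S$ are tame. Then there are $\eta>0$, $\rho<1$ and $C$ such that, for all data and all $n$,
\begin{equation}\label{epoch}
\|X_n\|\le C(\|Y_n\|+\|Z_n\|),\qquad \|Y_{n+1}\|\le\rho\|Y_n\|+C\|Z_n\|.
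\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda=\max_k|L_k|$, and choose $\eta$ with $C_F\Lambda\eta\le1/2$ for all deficient $F$. We work on $\{t_n<\infty\}$ and move the time origin to $t_n$. Subtract from $z$ the orthogonal projection of $z(t_n)$ on $H_S$. The resulting process $\tilde z$ still solves (\ref{forced}), and $|\tilde z(t_n)|\le CY_n$.

Fix a deficient $F$, and stop $\tilde z$ at $t_n^F$. Include in $A$ the drift produced by the modes in $S\setminus F$, and replace these modes by the idle one. This gives (\ref{forced}) with an $F$-signal, and adds at most $\Lambda\eta\sup|\tilde z|$ to the variation of $A$. Let
\[
X^F=\sup_{t_n\le t<t_n^F}|\tilde z(t)|+\Big(\int_{t_n}^{t_n^F}1_{\{s\in F\}}D_s(\tilde z)^2dt\Big)^{1/2}.
\]
Tameness of $F$ gives $\|X^F\|\le C_F(C\|Y_n\|+\|Z_n\|)+\frac12\|X^F\|$. The modes in $S\setminus F$ contribute at most $C\eta(X^F)^2$ to the integral of $D_s(\tilde z)^2$ over $[t_n,t_n^F)$. On each sample path, $t_{n+1}$ equals one of the $t_n^F$. Hence $X_n\le C\sum_FX^F$, which proves the first inequality.

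Next write $z=z'+z''$ after $t_n$, where $z'$ is the noise-free solution from $z(t_n)$ along the same signal. On $\{t_{n+1}<\infty\}$, Lemma \ref{lem-contr} gives $\nu_S(z'(t_{n+1}))\le\rho Y_n$ path by path. The process $z''$ solves (\ref{forced}) with $z''(t_n)=0$. The preceding argument therefore gives $\|\sup_{t_n\le t<t_{n+1}}|z''|\|\le C\|Z_n\|$, and the second inequality follows.
\end{proof}

\begin{lemma}\label{lem-tame}
If the family is locally balanced, then every $S$ with $G_S$ disconnected is tame.
\end{lemma}

\begin{proof}
We use induction on the size of $S$. If $H_S=\R^N$, there are no edges, and (\ref{tame}) follows from Doob's inequality. Otherwise Lemma \ref{lem-epoch} applies. We have $\sum_nZ_n^2\le2\langle M\rangle(\infty)+2|A|(\infty)^2$. Iterating (\ref{epoch}) and using Young's convolution inequality, we get
\[
\sum_n\big(\|X_n\|^2+\|Y_n\|^2\big)\le C\big(\|z(0)\|^2+E\langle M\rangle(\infty)+E|A|(\infty)^2\big).
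\]
Up to a constant, the left side bounds both $E\int_0^\infty D_s(z)^2dt$ and $E\sup_t\nu_S(z(t))^2$.

It remains to control the motion along $H_S$. Let $\pi_\cC$ be a conserved average of each component $\cC$. Then $\pi_\cC z=\pi_\cC(z(0)+M+A)$, which is bounded by Doob's inequality. Since $\nu_S(z)+\sum_\cC|\pi_\cC z|$ is a norm on $\R^N$, (\ref{tame}) follows.
\end{proof}

\begin{theorem}\label{thm-suff}
Let (A1) hold, and let the family be locally balanced. There are $a_0,C>0$ such that, for $0<a\le a_0$ and every causal signal,
\[
E\sup_{t\ge0}|x(t)-x(0)|^2\le C\,U(x(0)).
\]
If the digraphs used for an infinite total time almost surely have a connected union, then (\ref{protocol}) achieves mean square and strong consensus. Under (A2), the mean square convergence is exponential.
\end{theorem}

\begin{proof}
The deficient subsets of $\cK$ are those with a disconnected union. By Lemma \ref{lem-tame}, we may apply Lemma \ref{lem-epoch} with $S=\cK$ and $A=0$ to the solution of (\ref{scaled}), stopped at a deterministic time $t^*$. Here $d\langle M\rangle\le CaD_s(x)^2dt$, so $Z_n\le C\sqrt a\,X_n$. For small $a$, (\ref{epoch}) gives first $\|X_n\|\le C\|Y_n\|$, and then $\|Y_{n+1}\|\le(\rho+C\sqrt a)\|Y_n\|$. Thus there are $a_0>0$ and $\bar\rho<1$ such that
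\begin{equation}\label{geom}
\|X_n\|+\|Y_n\|\le C\bar\rho^{\,n}\sqrt{U(x(0))},\qquad 0<a\le a_0.
\end{equation}
The constants do not depend on $t^*$. By monotone convergence, (\ref{geom}) holds without stopping. Since $\sup_t|x(t)-x(0)|\le\sum_nX_n$, the first assertion follows.

Under the connectivity hypothesis, the signal spends infinite time outside each deficient set, so all $t_n$ are finite. Almost surely, $\sum_nX_n<\infty$ and $Y_n\to0$. Hence $x(t)$ converges to a multiple of $1_N$. By dominated convergence, it also converges in mean square.

Finally, (A2) gives $t_{n+1}-t_n\le aT\lceil\eta/(a\bar\tau)\rceil$. As $|x(t)-x(\infty)|\le2\sum_{l\ge n}X_l$ for $t\ge t_n$, the convergence is then exponential.
\end{proof}

\begin{remark}
The proof uses only the bound $d\langle M\rangle\le CaD_s(x)^2dt$. It therefore also covers the intensities $|f_{ji}(x_j-x_i)|\le\bar\sigma|x_j-x_i|$ considered in \cite{LWZ}.
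\end{remark}

\section{Networks without Local Balance}\label{sec-nec}

The obstruction to consensus is the following configuration. Assumption (A1) is not needed until Theorem \ref{thm-main}.

\begin{definition}
A \emph{ratchet} consists of a set $S\subseteq\cK$, a component $\cC$ of $G_S$, and an edge $(j_0,i_0)$ of some $G^{(k_0)}$, such that every component of $G_S$ has a root, $\cC$ has no conserved average, $j_0\notin\cC$, and $i_0$ is a root of $\cC$.
\end{definition}

Fix a ratchet, and let $\ell x=x_{i_0}-x_{j_0}$. We work with the linear equation
\begin{equation}\label{linear}
dx=-L_{s(t)}x\,dt+\sqrt a\sum_{i,j}B^{(s(t))}_{ji}x\,dW_{ji},\qquad
B^{(k)}_{ji}=a^{(k)}_{ji}\sigma_{ji}e_i(e_j-e_i)^T.
\end{equation}
In each fixed mode, (\ref{scaled}) and (\ref{linear}) have Lipschitz coefficients and the same generator. Their solutions therefore have the same law under any sampled state feedback. For a deterministic signal, (\ref{linear}) has a random transition matrix, whose mean is the noise-free transition matrix. Let $\Phi_k(t)$ be the random transition matrix of mode $k$. For $k\in S$, it fixes $H_S$ pointwise and is block diagonal along the components of $G_S$.

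A \emph{word} is a finite, possibly empty, sequence of modes of $S$, each held for a dyadic rational time. The \emph{sweep} runs cyclically through $S$ forever, holding each mode for unit time. A \emph{schedule} is a word followed by the sweep.

We use a standard property of stochastic matrices; see, for example, \cite{Ren}.

\medskip
(P). Suppose that a stochastic matrix has a positive diagonal, and that the digraph with an edge $(j,i)$ for each positive entry $(i,j)$ has a root. Then $1$ is a simple eigenvalue, and the other eigenvalues lie in the open unit disc. The powers converge to a matrix with identical rows, which are positive at the roots.
\medskip

Apply (P) to the blocks of the noise-free matrix of one cycle of the sweep. It follows that the noise-free transition matrix of any schedule converges to a block diagonal stochastic projection onto $H_S$. The rows of this projection indexed by $\cC$ all equal one vector $\pi$, which we call the \emph{influence vector} of the schedule.

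If all schedules had the same influence vector $\pi$, then $\pi e^{-tL_k}=\pi$ for all dyadic $t$ and $k\in S$. This would make $\pi$ a conserved average. So there are two schedules, labeled $+$ and $-$, with limit projections $P_\pm$ and influence vectors $\pi_\pm$, such that
\[
w=\pi_+-\pi_-\ne0.
\]
The ratchet is called \emph{direct} if they can be chosen with $w_{i_0}\ne0$, and we then choose them so. In other words, the weight of the exposed agent $i_0$ in the group's decision depends on the schedule. For other ratchets, we rely on the noise inside $\cC$ to pass a perturbation on from $i_0$.

\begin{lemma}\label{lem-inv}
Let a subspace $Y$ be spanned by vectors $y$ such that $\Phi_k(t)y\in Y$ almost surely for all dyadic $t$. If $(j,i)\in\cE^{(k)}$ and some $y\in Y$ has $y_j\ne y_i$, then $e_i\in Y$.
\end{lemma}

\begin{proof}
Let the row vector $\phi$ annihilate $Y$. By linearity and continuity, $\phi\Phi_k(t)y$ vanishes identically for every $y\in Y$. The derivative at zero of its quadratic variation is $a\sum_{i,j}(\phi B^{(k)}_{ji}y)^2$. Thus every $B^{(k)}_{ji}y$ lies in $Y$.
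\end{proof}

\begin{lemma}\label{lem-word}
For every $a>0$, there is a word whose transition matrix $\Gamma$ satisfies $\gamma:=E|w\Gamma e_{i_0}|>0$. For a direct ratchet, the empty word has this property.
\end{lemma}

\begin{proof}
Let $Y$ be the subspace of all $y$ with $w\Gamma y=0$ almost surely for every word. There are countably many words, and the noises on disjoint intervals are independent. By Fubini's theorem, $\Phi_k(t)y\in Y$ almost surely for $y\in Y$, $k\in S$ and dyadic $t$. Suppose that $e_{i_0}\in Y$. Applying Lemma \ref{lem-inv} along paths from the root $i_0$ gives $e_i\in Y$ for all $i\in\cC$. The empty word then gives $w=0$, a contradiction. The last assertion is the definition of directness.
\end{proof}

Fix such a word, taking the empty one in the direct case. A \emph{round} has three phases. First, mode $k_0$ is held for a time $h\le1$, with transition matrix $K$. Second, the word is applied, with transition matrix $\Gamma$ independent of $K$. Third, one of the schedules $+$, $-$ is followed.

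Consider the choice of schedule $\chi=\chi_1\chi_2$, where
\[
\chi_1=-\sgn W_{j_0i_0}(h),\qquad \chi_2=\sgn(w\Gamma e_{i_0}),\qquad \sgn0=1.
\]
In mean square, $K=I+\sqrt a\sum B^{(k_0)}_{ji}W_{ji}(h)+O(h)$. Hence
\[
EK=I+O(h),\qquad E[\chi_1K]=2b\sqrt{ah}\,e_{i_0}\ell+O(h),
\]
where $b=\frac12a^{(k_0)}_{j_0i_0}\sigma_{j_0i_0}E|W_{j_0i_0}(1)|>0$. The vector $g=E[\chi_2\Gamma e_{i_0}]$ is supported on $\cC$, and $wg=\gamma$. Thus
\begin{equation}\label{gain}
(P_+-P_-)g=\gamma1_\cC.
\end{equation}
For deterministic stochastic matrices $Q_\pm$, write $Q_\chi=\frac12(Q_++Q_-)+\frac12\chi(Q_+-Q_-)$. Independence gives
\begin{equation}\label{key}
E[Q_\chi\Gamma K]=\tfrac12(Q_++Q_-)E\Gamma+b\sqrt{ah}\,(Q_+-Q_-)g\ell+O(h).
\end{equation}
For a direct ratchet, $g$ and $\gamma$ do not depend on $a$, and the remainder is uniform in $0<a\le1$.

A \emph{tour} is a passage through all $m$ modes, each held for one dwell time. If every interval of length $T$ contains a tour and $G_\cK$ contains a spanning tree, then (A2) holds.

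\begin{theorem}\label{thm-mean}
Suppose that the family contains a ratchet.

(a) For every $a>0$ and $T>0$, there are $\bar\tau>0$ and a sampled state feedback with dwell time $\bar\tau$, making a tour in every interval of length $T$, such that
\[
\liminf_{t\to\infty}\frac1t\ln E\sqrt{U(x(t))}>0
\]
for all $x(0)$ outside a proper subspace of $\R^N$.

(b) If the ratchet is direct, there are $\tau_0,C_0>0$ such that a feedback of this kind exists whenever $\bar\tau\le\tau_0$ and $C_0\bar\tau/T\le a\le1$.
\end{theorem}

\begin{proof}
Let $Q_\pm$ be the noise-free transition matrices of the two schedules up to an integer time $n$. Take $n$ so large that both contain a full cycle of the sweep and, by (\ref{gain}), the entries of $(Q_+-Q_-)g$ on $\cC$ are at least $\gamma/2$. Its other entries are zero. The third phase of a round will last for time $n$.

Put $A_0=\frac12(Q_++Q_-)E\Gamma$. By (P), its eigenvalue $1$ is semisimple, with multiplicity $r=\dim H_S$ and a block diagonal stochastic eigenprojection $P_0$. Therefore
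\begin{equation}\label{trace}
\tr\big(P_0(Q_+-Q_-)g\ell\big)=\ell P_0(Q_+-Q_-)g\ge\gamma/2.
\end{equation}

We now insert the tours. The ends of the phases, together with the switching instants of the word and of both schedules, divide a round into $n_0$ pieces. Their total length is at most some $n_1\ge1$, and all pieces but the first have length at least some $h_1>0$. These three numbers do not depend on $h$. Suppose that
\begin{equation}\label{timing}
a\bar\tau\le\min\{h,h_1\},\qquad 4m\bar\tau\le T,\qquad m\big(n_0a\bar\tau+2n_1\bar\tau/T\big)\le h.
\end{equation}
Cut each piece of length $l$ into $\lceil2l/(aT)\rceil$ equal parts, and insert a tour after each part. The parts have lengths between $a\bar\tau$ and $aT/2$, and a tour lasts at most $aT/4$. So the dwell time is respected, and every interval of length $aT$ contains a tour when rounds are repeated. By the last condition in (\ref{timing}), the tours in one round last at most $h$ in total.

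Let $R$ be the transition matrix of the first two phases, and $Q'_\pm$ the mean transition matrices of the third, all with tours included. Define $\chi$ as before, using only the noise outside the tours, and put $\bar A=E[Q'_\chi R]$. Conditioning on that noise replaces each tour by its mean matrix, which is $I+O(a\bar\tau)$. The partial products solve linear equations with bounded coefficients on a bounded interval, so they are bounded in mean square. Removing the tours one at a time thus gives $\bar A=E[Q_\chi\Gamma K]+O(h)$. By (\ref{key}),
\[
\Delta:=\bar A-A_0=b\sqrt{ah}\,(Q_+-Q_-)g\ell+O(h).
\]
The sum of the $r$ eigenvalues of $A_0+\Delta$ near $1$ is analytic in $\Delta$, and equals $r+\tr(P_0\Delta)+O(|\Delta|^2)$; see \cite[Chapter II]{Kato}. By (\ref{trace}), for small $h$ this sum is at least
\[
r+\tfrac12b\gamma\sqrt{ah}-Ch.
\]
Take $h=\kappa a$ with $\kappa\in(0,1)$ small. The sum then exceeds $r$, so $\bar A$ has an eigenvalue $\lambda$ with $|\lambda|>1$. Let $\phi$ be a corresponding left eigenvector, possibly complex. Since $\bar A1_N=1_N$, we have $\phi1_N=0$, and hence $|\phi x|\le C\sqrt{U(x)}$.

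The feedback makes one decision per round. If $x'$ is the state at the start of the third phase, it selects the sign that maximizes $|\phi Q'_\pm x'|$. For a round starting at $x$ and ending at $x''$, Jensen's inequality gives
\[
E|\phi x''|\ge E\max_\pm|\phi Q'_\pm Rx|\ge|E\,\phi Q'_\chi Rx|=|\lambda|\,|\phi x|.
\]
So $E\sqrt U$ grows exponentially along the ends of the rounds if $\phi x(0)\ne0$. Its value at the end of a round is at most a constant times its value at any time within that round. This gives the growth at all times.

For given $a$ and $T$, (\ref{timing}) holds when $\bar\tau$ is small, which proves (a). For a direct ratchet and $a\le1$, the quantities $A_0,n_0,n_1,h_1,\kappa$ can be chosen independently of $a$. Then (\ref{timing}) follows from the conditions in (b), with $\tau_0=\min\{1,h_1,\kappa/(2mn_0)\}$ and $C_0=4mn_1/\kappa$.
\end{proof}

Growth of moments does not exclude strong consensus, as the examples in \cite{LWZ} show. To obtain divergence of the sample paths, we need one more lemma.

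\begin{lemma}\label{lem-relax}
There is $a_1>0$ such that the following holds for $0<a\le a_1$ and every schedule. The solution of (\ref{linear}) converges almost surely and in mean square to some $x(\infty)\in H_S$, and $\|\sup_t|x(t)|\|\le C|x(0)|$. The constant may depend on the schedule.
\end{lemma}

\begin{proof}
It suffices to treat the sweep. Let $\Pi$ be the transition matrix of a block of cycles, so long that $\dist(E\Pi x,H_S)\le\frac12\dist(x,H_S)$. The matrix $\Pi-E\Pi$ vanishes on $H_S$ and is $O(\sqrt a)$ in mean square. For small $a$, therefore, $\|\dist(\Pi x,H_S)\|\le\frac34\dist(x,H_S)$. The largest displacement during a block starting at $x$ has mean square norm at most $C\dist(x,H_S)$. Summing over the blocks proves the lemma.
\end{proof}

\begin{theorem}\label{thm-as}
Suppose that the family contains a ratchet. For every sufficiently small $a>0$, there are $T,\bar\tau>0$ and a sampled state feedback with dwell time $\bar\tau$, making a tour in every interval of length $T$, such that
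\[
\liminf_{t\to\infty}\frac1t\ln U(x(t))>0\quad\text{almost surely}.
\]
This holds for every $x(0)$ that is not constant on the set of agents from which $i_0$ can be reached in $G_\cK$. If $G_\cK$ is strongly connected, it thus holds whenever $U(x(0))>0$.
\end{theorem}

\begin{proof}
The agents from which $i_0$ can be reached have no neighbors among the other agents. They form an autonomous subsystem, in which the components of $G_S$ still have roots. A conserved average in this subsystem would extend by zero to the whole system. So the subsystem inherits the ratchet, and we may assume that it consists of all agents. Fix $a\le a_1$. Constants in this proof may depend on $a$.

Let $\psi=\frac12\ln U$. The coefficients of (\ref{linear}) are bounded by $C\sqrt{U(x)}$. By It\^o's formula, a solution with $U(x(0))>0$ keeps $U>0$, and $\psi(x(t))$ has bounded drift and diffusion coefficients under any causal signal.

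For $U(x)>0$ and an integer $p\ge1$, let $u_p(x)$ be the supremum of $E\psi(x(\tau))$ with $x(0)=x$. The supremum is over causal signals that switch only on the grid $2^{-p}\mathbb N$, and over stopping times $\tau\le p$ with values in this grid. By finite horizon dynamic programming, $u_p$ is obtained from $\psi$ by $p2^p$ iterations of
\[
f\mapsto\max\Big\{\psi,\ \max_kEf\big(\Phi_k(2^{-p})\,\cdot\,\big)\Big\}.
\]
The supremum is attained by switching and stopping rules that depend only on the time and the sampled state. The function $u_p-\psi$ is bounded, continuous and nonnegative. It is invariant under $x\mapsto\alpha x+\beta1_N$, $\alpha\ne0$.

The $u_p$ increase to a lower semicontinuous function $u\ge\psi$, which may take the value $+\infty$. Consider any causal signal and bounded stopping time $\tau$ on a dyadic grid. We may continue after $\tau$ with the rules that attain $u_p$. Letting $p\to\infty$ gives
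\begin{equation}\label{super}
u(x(0))\ge E\,u(x(\tau)).
\end{equation}
Our aim is to show that $u\equiv+\infty$.

\emph{Step 1: a local inequality.} Let $v\in H_S$, $\ell v=1$ and $|x(0)-v|<1/4$. Take a causal signal on a dyadic grid under which $x(t)$ converges almost surely. Let $\zeta$ be the first time that $|x(t)-v|=1/4$, and let $\cB=\{\zeta<\infty\}$. We claim that
\begin{equation}\label{local}
u(x(0))\ge E\big[u(x(\infty));\cB^c\big]-C\,\Prob(\cB).
\end{equation}
On the ball $|x-v|\le1/4$ we have $|\ell x-1|<1/2$, so $u\ge\psi\ge-\ln2$ there. Let $\tau$ be the first grid point not earlier than $\zeta$. Since $\psi$ has bounded drift, $E[u(x(\tau));\zeta\le n]\ge-C\,\Prob(\cB)$ for every integer $n$. Apply (\ref{super}) at $\min\{\tau,n\}$ and let $n\to\infty$. Fatou's lemma and lower semicontinuity give (\ref{local}).

\emph{Step 2: $u(v)=+\infty$ for all $v\in H_S$ with $\ell v\ne0$.} Suppose not. The function $u(x)-\ln|\ell x|$ is lower semicontinuous on the compact set $\{x\in H_S:x\perp1_N,\ |x|=1\}$, with values in $(-\infty,+\infty]$. It thus attains a finite minimum. Rescaling a minimizer, we obtain $v\in H_S$ with $\ell v=1$, $u(v)<\infty$, and
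\begin{equation}\label{touch}
u(x)\ge u(v)+\ln|\ell x|\qquad\text{for }x\in H_S,\ \ell x\ne0.
\end{equation}
Start a round at $v$, with $h$ dyadic, and follow the schedule $\chi$ forever. After the first phase, $x-v$ solves (\ref{linear}), because $v\in H_S$. Lemma \ref{lem-relax} therefore gives $E\sup_t|x(t)-v|^2\le Ch$, with $C$ independent of $h$. In particular, $\Prob(\cB)\le Ch$.

Put $\theta=\ell x(\infty)-1$, so that $E\theta^2\le Ch$. The matrices $P_\pm$ and $E\Gamma$ fix $v$. Hence (\ref{gain}) and (\ref{key}) yield
\[
E\theta=\ell E[P_\chi\Gamma K]v-1=b\gamma\sqrt{ah}+O(h).
\]
On $\cB^c$ we have $|\theta|\le1/2$, so $\ln(1+\theta)\ge\theta-\theta^2$. Also, $E[|\theta|;\cB]\le Ch$ by the Cauchy--Schwarz inequality. Now (\ref{local}) and (\ref{touch}) give
\[
u(v)\ge u(v)+b\gamma\sqrt{ah}-Ch,
\]
which is false for small $h$.

\emph{Step 3: $u\equiv+\infty$.} Let $v\in H_S$ with $\ell v=1$, and apply the sweep from a point $x$ close to $v$. By Lemma \ref{lem-relax}, $\Prob(\cB^c)>0$. Step 2 and (\ref{local}) give $u(x)=+\infty$. By scaling, $u$ is infinite on an open set $O$ containing $\{v\in H_S:\ell v\ne0\}$.

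Suppose that $u(x)<\infty$ for some $x$. By (\ref{super}), the sweep from $x$ almost surely avoids $O$ at all integer times. Thus $\ell x(\infty)=0$ almost surely. Taking means gives $\ell Px=0$, where $P$ is the limit projection of the sweep.

Let $Y$ be the span of $1_N$ and all points where $u$ is finite. We have shown that $\ell P$ vanishes on $Y$. By (\ref{super}), Lemma \ref{lem-inv} applies to $Y$ for every $k\in\cK$. Since $Y$ contains a nonconstant vector and $G_\cK$ is connected, $Y$ contains some $e_i$. Following a path from $i$ to $i_0$, we get $e_{i_0}\in Y$. But $\ell Pe_{i_0}>0$ by (P), because $i_0$ is a root of $\cC$ and $j_0\notin\cC$. This is a contradiction.

\emph{Step 4: the feedback.} The continuous functions $u_p-\psi$ increase to $+\infty$ on the compact set $\{x\perp1_N,\ |x|=1\}$. Hence $u_p\ge\psi+2$ everywhere for large $p$. Take $p$ also so large that a tour with dwell time $2^{-p}$ changes the conditional mean of $\psi$ by at most $1$.

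Follow the rules attaining $u_p$ until they stop, make a tour, and repeat. This is a sampled state feedback. Each repetition lasts at most $p+m2^{-p}$, so every interval of length $p+2m2^{-p}$ contains a tour. Let $\tau_n$ be the end of the $n$th repetition. The increments of $\psi(x(\tau_n))$ have conditional means at least $1$ and uniformly bounded second moments. The strong law for martingale differences gives $\liminf_n\psi(x(\tau_n))/n\ge1$ almost surely. The oscillation of $\psi$ during the $n$th repetition also has a bounded second moment, so it is almost surely $o(n)$. Since $\tau_n\le n(p+m2^{-p})$, the theorem follows.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm-main}
Under (A1), the following are equivalent.
\begin{enumerate}
\item[(i)] The family is locally balanced.
\item[(ii)] Some gain $a>0$ achieves mean square consensus under every causal signal satisfying (A2), whatever $T$ and $\bar\tau$.
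\item[(iii)] There are arbitrarily small gains that achieve strong consensus under every causal signal satisfying (A2), whatever $T$ and $\bar\tau$.
\item[(iv)] All sufficiently small gains achieve mean square and strong consensus under every causal signal for which the digraphs used for an infinite total time almost surely have a connected union.
\end{enumerate}
In (ii) and (iii), causal signals may be replaced by sampled state feedbacks.
\end{theorem}

\begin{proof}
Theorem \ref{thm-suff} shows that (i) implies (iv), and (iv) implies (ii) and (iii). Suppose that (i) fails at a component $\cC\ne\cN$ of some $G_S$. The state of the leader is conserved, so $\cC$ contains no leader and is strongly connected. The union $G_\cK$ is strongly connected or rooted at the leader, so one of its edges enters $\cC$. All components of $G_S$ have roots, and we obtain a ratchet. Theorem \ref{thm-mean} excludes (ii), and Theorem \ref{thm-as} excludes (iii), both by sampled state feedbacks.
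\end{proof}

\begin{remark}
Condition (i) does not involve the values of the $\sigma_{ji}>0$. When it fails, arbitrarily weak noise can be turned into divergence. By Lemma \ref{lem-contr}, the noise-free system nevertheless reaches consensus along every realization of the destabilizing signals.
\end{remark}

\begin{remark}
Ratchets also occur outside (A1). Suppose that the links of a digraph may fail individually, so that the family consists of all its subgraphs. If a directed cycle is entered by an edge from an agent off the cycle, then the one-edge subgraphs of the cycle give a ratchet. Indeed, for the one-edge graph $(j,i)$, the equation $\pi L=0$ forces $\pi_i=0$.
\end{remark}

\section{Networks with Prescribed Dwell Time and Connectivity Period}\label{sec-gain}

Without local balance, the gain has to be adapted to $T$ and $\bar\tau$. The next theorem shows that the order in Theorem \ref{thm-mean}(b) cannot be improved.

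\begin{theorem}\label{thm-lower}
Under (A1), there is $c_0>0$ with the following property. If $\bar\tau\le1$ and $0<a\le c_0\bar\tau/T$, then (\ref{protocol}) achieves mean square and strong consensus under every causal signal satisfying (A2) with these $T$ and $\bar\tau$.
\end{theorem}

\begin{proof}
Write $\nu=\nu_\cK$ and $\varepsilon=\bar\tau/T\le1$. Note that $a\le c_0$ and $aT\le c_0$, and take $c_0\le1/2$. Letting $t\downarrow0$ in (\ref{dissip}), we see that every subgradient $g$ of $\nu$ at $y$ satisfies $-g^TL_ky\le-D_k(y)$. For $0<\delta\le1$, consider the Moreau envelope
\[
V(x)=\min_y\big\{\nu(y)^2+\delta^{-1}|x-y|^2\big\}.
\]
It satisfies $c\nu^2\le V\le\nu^2$, and its gradient is $2/\delta$-Lipschitz. If $y$ is the minimizer, then $\nabla V(x)=2(x-y)/\delta=2\nu(y)g$ for a subgradient $g$ of $\nu$ at $y$. In particular, $|x-y|\le C\delta\nu(y)$. Using $cD_k(y)\le\nu(y)$ and $\nu(y)^2\le V(x)$, we get
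\[
-\nabla V(x)^TL_kx\le-2\nu(y)D_k(y)+C\delta\nu(y)^2\le-cD_k(x)^2+C\delta V(x).
\]
Apply It\^o's formula to mollifications of $V$, and pass to the limit. The second order term is at most $Ca\delta^{-1}D_s(x)^2$. It is absorbed if $\delta$ is a large fixed multiple of $a$, which is allowed when $c_0$ is small. Put $v_n=EV(x(n))$ and $J_n=E\int_n^{n+1}D_s(x)^2dt$. Gronwall's inequality gives
\begin{equation}\label{step}
v_{n+1}\le e^{Ca}v_n-cJ_n.
\end{equation}

The interval $[n,n+1]$ contains at least $1/(2aT)$ nonoverlapping intervals of length $aT$. By (A2), $\int_n^{n+1}D_{s(t)}(x(n))^2dt\ge c\varepsilon\,\nu(x(n))^2$. On the other hand, (\ref{scaled}) and Doob's inequality give
\begin{equation}\label{incr}
E\sup_{n\le t\le n+1}|x(t)-x(n)|^2\le CJ_n.
\end{equation}
Since $D_k(x(n))^2\le2D_k(x(t))^2+C|x(t)-x(n)|^2$, it follows that $J_n\ge c\varepsilon v_n$. Thus $v_{n+1}\le(e^{Ca}-c\varepsilon)v_n$, and the factor is less than $1$ when $c_0$ is small. By (\ref{step}), $J_n$ decays geometrically as well. Then (\ref{incr}) shows that $x(t)$ converges almost surely and in mean square. The limit is a multiple of $1_N$, because $v_n\to0$.
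\end{proof}

Let $a^*(T,\bar\tau)$ be the supremum of all $\bar a$ such that every gain in $(0,\bar a)$ achieves mean square consensus under all causal signals satisfying (A2) with these constants. Theorems \ref{thm-suff}, \ref{thm-mean}(b) and \ref{thm-lower} give the following.

\begin{corollary}\label{cor-gain}
Let (A1) hold. If the family is locally balanced, then $a^*(T,\bar\tau)\ge a_0$ for all $T$ and $\bar\tau$. If it contains a direct ratchet, then
\[
c_0\frac{\bar\tau}{T}\le a^*(T,\bar\tau)\le C_0\frac{\bar\tau}{T}
\qquad\text{whenever }\bar\tau\le\tau_0\text{ and }T\ge C_0\bar\tau.
\]
\end{corollary}

The two cases are exhaustive when $G_\cK$ is complete, that is, when any agent can be a neighbor of any other. Indeed, $i_0$ may then be taken to be any agent at which two influence vectors differ.

\section{Examples}\label{sec-ex}

\textbf{Example 6.1} Take four agents and unit weights, with
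\[
\cE^{(1)}=\{(1,2),(2,3),(3,1)\},\qquad \cE^{(2)}=\cE^{(1)}\cup\{(1,3)\},\qquad \cE^{(3)}=\{(3,4),(4,3)\}.
\]
The pair $\{G^{(1)},G^{(3)}\}$ is balanced, as required in \cite{NiLi}. The pair $\{G^{(2)},G^{(3)}\}$ is locally balanced, so Theorem \ref{thm-suff} applies to it. Now allow all three digraphs. On $\cC=\{1,2,3\}$, the only conserved average of $G^{(1)}$ is $(\frac13,\frac13,\frac13)$, and that of $G^{(2)}$ is $(\frac12,\frac14,\frac14)$. A schedule that begins with a long stay in one of these digraphs has an influence vector close to the corresponding average. Hence $S=\{1,2\}$ and the edge $(4,3)$ form a direct ratchet. One optional edge thus changes the critical gain from a quantity bounded below to one of order $\bar\tau/T$.

\medskip\noindent
\textbf{Example 6.2} Take all undirected graphs on $\cN$, with the weights $a_{ji}=1/(1+n_i)$ of \cite{Jadbabaie}, where $n_i$ is the number of neighbors of $i$. For $N\le3$, a proper component has at most two agents, and their weights are symmetric. So the family is locally balanced. For $N\ge4$, the paths on $\{1,2,3\}$ centered at $1$ and at $2$ conserve $(3,2,2)/7$ and $(2,3,2)/7$, respectively. Thus one gain serves all switchings if and only if $N\le3$. For $N\ge4$, the two-sided bound of Corollary \ref{cor-gain} holds, since the union is complete.

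\medskip\noindent
\textbf{Example 6.3} Place $N\ge3$ agents on a ring. Let each digraph consist of one link of the ring, used in both directions with arbitrary positive weights, with one digraph per link. Proper components are paths, on which the equations $\pi_ia_{ji}=\pi_ja_{ij}$ can always be solved. The family is therefore locally balanced. The whole ring has a conserved average only when the products of the weights in its two directions agree. Now add a leader, and one more digraph with a single edge from the leader to the ring. The ring becomes a proper component. By Theorem \ref{thm-main}, one gain serves all switchings of the enlarged family if and only if the two products agree.

\section{Conclusion}\label{sec-con}

For finite cut-balanced families, with or without a leader, local balance is the exact condition under which one constant gain gives mean square consensus for all uniformly jointly connected, state-dependent switchings. The balancedness assumed in \cite{NiLi} can therefore be relaxed to this condition and no further. Three questions are left open. The first is a characterization without (A1), where we have shown only that ratchets must be absent. The second is whether a large gain can restore strong consensus in the presence of a ratchet. The third is the order of the critical gain when there are ratchets but none is direct.

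\end{document}
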